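\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{Accountable and Efficient Off-Policy Evaluation\\ With Kernel Bellman Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for off-policy evaluation (OPE) that are valid at every sample size, given only that the Q-function lies in a known ball of a reproducing kernel Hilbert space (RKHS). The kernel Bellman bounds of \citet{feng2020} and their refinement by \citet{feng2021} have this property, but they reach length $n^{-1/2}$ only when the density ratio also belongs to the RKHS. We construct an interval that is valid under arbitrary adaptive data collection and, on independent episodes, agrees to first order with the semiparametrically efficient Wald interval. This requires no model for the density ratio, no Bellman completeness, and no entropy, eigenvalue or nuisance-rate condition. It suffices that the initial distribution is covered and that the discounted transition operator has essential norm below one. Both the constant and this threshold are sharp: no valid interval is asymptotically shorter, and at every essential norm of one or more there are problems with bounded density ratio on which validity rules out length $O(n^{-1/2})$.
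\end{abstract}

\section{Introduction}

Off-policy evaluation asks for the value $\eta^\pi$ of a policy $\pi$ from transitions logged under other policies. When a decision rests on the answer, one wants an interval whose coverage is guaranteed for the sample at hand, and one wants it to be as short as the data allow.

\citet{feng2020} obtained such a guarantee without knowledge of the behavior policy. They maximize and minimize the value over those functions in an RKHS ball whose kernel Bellman statistic is below a threshold. \citet{feng2021} lowered the threshold from order $n^{-1/2}$ to order $n^{-1}$ and allowed adaptively collected data. Three difficulties remain.

$\bullet$~\emph{Dependence on a smooth density ratio}: these intervals have length $O(n^{-1/2})$ only if the density ratio $w^*$ lies in the RKHS (Proposition~\ref{prop:old}). For a Gaussian kernel this requires $w^*$ to be analytic.

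$\bullet$~\emph{Worst-case constants}: even then, the bound on the length involves the RKHS norm of $w^*$ and the range of the Bellman residual, in place of the efficient variance.

$\bullet$~\emph{Efficiency without coverage}: Wald intervals around efficient estimators have the right length, but their coverage is asymptotic and rests on convergence rates for estimated nuisance functions.

\textbf{Our Method}\quad
We use the kernel Bellman statistic on a vanishing fraction of the data, to obtain an ellipsoid that contains $Q^\pi$. The remaining transitions are weighted one at a time, and each weight reacts to the bias that the earlier weights have left, measured in the geometry of the ellipsoid. Plain feedback of this kind can be unstable off-policy, so we precondition it with an operator learned by a convex program. The weights are predictable, which gives coverage at least $1-\delta$ for every $n$. The feedback drives the bias to $o_P(n^{-1/2})$ however slowly $w^*$ is learned. The resulting endpoints satisfy (Theorem~\ref{thm:main})
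\[
\hat\eta^\pm=\eta^\pi+\frac1n\sum_{i=1}^n w^*(x_i)\eps_i\pm\frac{z_{\delta/2}\,\sigma}{\sqrt n}+o_P(n^{-1/2}),
\]
where $\eps_i$ is the Bellman residual of $Q^\pi$, $\sigma^2$ is the efficiency bound, and $z_{\delta/2}$ is the upper $\delta/2$ normal quantile. Neither the kernel nor the radius of the ball appears in the leading terms.

\textbf{Optimality}\quad
The constant $2z_{\delta/2}\sigma$ cannot be lowered (Theorem~\ref{thm:const}). The expansion holds whenever the essential norm $\kappa$ of the discounted transition operator is below one. This includes all dynamics with a square-integrable transition density, for which $\kappa=0$. It also holds for arbitrary dynamics on a compact domain if $w^*$ is continuous and positive. For each $\kappa\ge1$, even the rate $n^{-1/2}$ can be out of reach (Theorem~\ref{thm:threshold}).

\section{Related Work}

The closest works are \citet{feng2020,feng2021}, both built on the kernel loss of \citet{feng2019}. \citet{jiang2020} derive population-level value intervals, and \citet{zanette2022} give finite-sample intervals whose length depends on a class of test functions. \citet{li2026} give a computable finite-horizon error bound under realizability alone, by recursive moment matching and a Hoeffding-type inequality. Our decomposition~\eqref{eq:decomp} into a martingale and a worst-case imbalance is of the same kind as theirs and as the dual bound of \citet{feng2021}. These bounds do not attain the efficient length.

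The efficiency bound for discounted OPE is due to \citet{kallus2022}. It is attained by doubly robust, minimax and balancing estimators under rate, smoothness or completeness conditions \citep{kallus2022,uehara2021,wang2023}. \citet{vdl2026} remove Bellman completeness by modeling the density ratio, and obtain efficiency under a product-rate condition. In one-step problems, balancing weights are efficient without smoothness of the ratio \citep{hirshberg2021}. Those weights depend on all covariates at once, which is not permissible when the covariates include next states. To our knowledge, no earlier OPE interval for an infinite-dimensional Q-class is both valid in finite samples and efficient.

We borrow several ideas. Predictable weights that reduce a running imbalance were used for adaptive linear regression by \citet{deshpande2018}. \citet{kolter2011} stabilizes temporal-difference (TD) learning through a matrix inequality, and contraction in an occupancy-weighted norm goes back to \citet{tsitsiklis1997}; see also \citet{vdl2026}. Lemma~\ref{lem:mart} follows \citet{martinez2026} in tracking a Gaussian rejection probability, and uses the randomized Markov inequality of \citet{ramdas2026}. Our hard instances combine the planted subsets of \citet{foster2022} with amplification along a chain, as in \citet{jia2024}.

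\section{Off-Policy Evaluation and Kernel Bellman Statistics}

\subsection{Preliminary}

Consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$, rewards bounded in absolute value by $r_{\max}$, and known initial distribution $\mu_0$. Write $x=(s,a)$, and let $\mathcal P(\cdot\mid x)$ be the joint law of the reward and the next state. The target is $\eta^\pi=\eta(Q^\pi)$, where $\eta(Q)=\E_{\mu_0\times\pi}[Q]$. We observe transitions $\tau_i=(x_i,r_i,s_i')$, $i\le n$.

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\HH$. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ without subscript refer to $\HH$. Put $\phi(x)=K(\cdot,x)$ and
\[
f_0=\E_{\mu_0\times\pi}[\phi],\qquad f_i=\phi(x_i)-\gamma\,\E_{a'\sim\pi(\cdot\mid s_i')}[\phi(s_i',a')].
\]
Then $\|f_0\|\le1$, $\|f_i\|\le2$ and $\eta(Q)=\ip Q{f_0}$. As in \citet{feng2021}, we treat expectations under $\mu_0$ and $\pi$ as computable.

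\begin{assumption}\label{as:basic}
Given $\tau_1,\dots,\tau_{i-1}$ and $x_i$, the pair $(r_i,s_i')$ has law $\mathcal P(\cdot\mid x_i)$. Moreover, $Q^\pi\in\F=\{Q\in\HH:\|Q\|\le\rho\}$ for a known $\rho>0$.
\end{assumption}

The rule that selects $x_i$ is arbitrary. We call an interval procedure \emph{valid} if it covers $\eta^\pi$ with probability at least $1-\delta$ for every $n$, every MDP and every sampling rule satisfying Assumption~\ref{as:basic}. The residuals $\eps_i=r_i-\ip{Q^\pi}{f_i}$ have mean zero given the past and $x_i$, and $|\eps_i|\le\eps_{\max}:=2r_{\max}/(1-\gamma)$.

Fix an integer $T\ge1$, which will be the episode length, and a multiple $N$ of $2T$ with $n\ge2N+2T$. (For smaller $n$, report $[-\rho,\rho]$, which contains $\eta^\pi$.) Split the data, in order, into $\D_1$ and $\D_2$ of size $N$ each and $\D_3$ of size $\bar n$, the largest multiple of $2T$ not exceeding $n-2N$. Indices restart from one within each part.

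\subsection{Kernel Bellman Statistics}

The kernel Bellman V-statistic on $\D_1$ is
\[
\hat L_K(Q)=\Big\|\frac1N\sum_{i=1}^N\big(r_i-\ip Q{f_i}\big)\phi(x_i)\Big\|^2 .
\]
Let $\hat Dg=N^{-1}\sum_{i\le N}\ip g{f_i}\phi(x_i)$, $\delta_0=\delta/\sqrt N$ and $\lambda_K=\eps_{\max}^2/(N\delta_0)$. Define
\begin{equation}\label{eq:ell}
\hat Q=\arg\min_{Q\in\HH}\Big\{\|Q\|^2+\frac{\rho^2}{\lambda_K}\hat L_K(Q)\Big\},\qquad
G=\Big(I+\frac{\rho^2}{\lambda_K}\hat D^*\hat D\Big)^{-1},
\end{equation}
and write $\|h\|_G^2=\ip h{Gh}\le\|h\|^2$.

\subsection{Concentration Bounds}

\begin{lemma}\label{lem:ell}
Under Assumption~\ref{as:basic}, the event $E_0=\{\hat L_K(Q^\pi)\le\lambda_K\}$ has probability at least $1-\delta_0$. On $E_0$, we have $|\ip{\hat Q-Q^\pi}h|\le\sqrt2\rho\|h\|_G$ for all $h\in\HH$.
\end{lemma}
\begin{proof}
Martingale orthogonality gives $\E\hat L_K(Q^\pi)\le\eps_{\max}^2/N$, so Markov's inequality applies. The objective in \eqref{eq:ell} equals its nonnegative minimum plus $\ip{Q-\hat Q}{G^{-1}(Q-\hat Q)}$. On $E_0$ its value at $Q^\pi$ is at most $2\rho^2$. Now use Cauchy--Schwarz.
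\end{proof}

The next bound recovers the Gaussian quantile without advance knowledge of the variance or of the size of the increments. Let $\Phi$ be the normal distribution function, with $\Phi^{-1}(y)=\infty$ for $y\ge1$. For $z>0$ put
\[
c(v)=\frac{3v^{-3/2}}{2\Phi(-z\sqrt{2/v})},\qquad
\omega(\beta)=\sup\big(\{0\}\cup\{v\in(0,1]:c(v)\sqrt\beta>1\}\big).
\]
Since $c$ is finite and decreasing, $\omega(\beta)\to0$ as $\beta\to0$, uniformly for bounded $z$.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_{\bar n}$ be martingale differences with $|X_i|\le b_i$, where $b_i$ is predictable. Let $U$ be uniform on $(0,1)$ and independent of them and of the $b_i$. Put
\[
M_t=\sum_{i\le t}X_i,\quad v_t=1-\sum_{i\le t}X_i^2,\quad \beta=\max_ib_i,\quad \xi=\max\{0,\Phi^{-1}(U+\sqrt\beta)\}.
\]
With probability at least $1-2\Phi(-z)$, there is $t\in\{0,\dots,\bar n\}$ such that $v_t>0$, either $t=\bar n$ or $v_t\le\omega(\beta)$, and $|M_t|\le z+\xi\sqrt{v_t}$.
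\end{lemma}

The proof is in Appendix~\ref{app:mart}.

\section{Accountable and Efficient Off-Policy Evaluation}

We first turn arbitrary predictable weights into a valid interval, then construct the weights, and then state the main theorem.

\subsection{Confidence Bounds From Predictable Weights}

Let $w_1,\dots,w_{\bar n}$ be weights on $\D_3$, where $w_i$ depends only on earlier data and $x_i$. Let $\hat\sigma>0$ depend only on $\D_1$ and $\D_2$. With $\hat\eps_i=r_i-\ip{\hat Q}{f_i}$, define the estimate and the \emph{imbalance}
\[
\hat\eta_t=\eta(\hat Q)+\frac1t\sum_{i\le t}w_i\hat\eps_i,\qquad S_t=\sum_{i\le t}(f_0-w_if_i).
\]
Since $\hat\eps_i=\eps_i-\ip{\hat Q-Q^\pi}{f_i}$,
\begin{equation}\label{eq:decomp}
t(\hat\eta_t-\eta^\pi)=\sum_{i\le t}w_i\eps_i+\ip{\hat Q-Q^\pi}{S_t}.
\end{equation}
Choose $z$ with $2\Phi(-z)=\delta-\delta_0$. Put $\beta=\eps_{\max}\max_i|w_i|/(\hat\sigma\sqrt{\bar n})$, draw $U$, and define $\xi$ as in Lemma~\ref{lem:mart}. With $d_i=\sqrt2\rho\|f_i\|_G$, let
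\[
\Gamma_t^\pm=\frac1{\bar n\hat\sigma^2}\sum_{i\le t}w_i^2\big(|\hat\eps_i|\pm d_i\big)_+^2,\qquad
\mathcal T=\{\bar n\}\cup\{t:\Gamma_t^+\ge1-\omega(\beta)\},\qquad
\bar v=\max\{\omega(\beta),1-\Gamma^-_{\bar n}\}.
\]
Our bounds are
\begin{equation}\label{eq:ci}
\hat\eta^+=\max_{t\in\mathcal T}(\hat\eta_t+R_t),\qquad
\hat\eta^-=\min_{t\in\mathcal T}(\hat\eta_t-R_t),\qquad
R_t=\frac{\hat\sigma\sqrt{\bar n}\,(z+\xi\sqrt{\bar v})+\sqrt2\rho\|S_t\|_G}{t}.
\end{equation}
If $\omega(\beta)=1$ or $\xi=\infty$, we report $[-\rho,\rho]$. Otherwise $0\notin\mathcal T$, and \eqref{eq:ci} is well defined.

\begin{proposition}\label{prop:valid}
Under Assumption~\ref{as:basic}, $\PP(\hat\eta^-\le\eta^\pi\le\hat\eta^+)\ge1-\delta$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:mart} to $X_i=w_i\eps_i/(\hat\sigma\sqrt{\bar n})$ and $b_i=\eps_{\max}|w_i|/(\hat\sigma\sqrt{\bar n})$, with a filtration that reveals $x_i$ before step $i$. Its conclusion and $E_0$ hold together with probability at least $1-\delta$. On $E_0$ we have $|\hat\eps_i-\eps_i|\le d_i$, so $\Gamma_t^-\le1-v_t\le\Gamma_t^+$ for all $t$. The index $t$ from the lemma therefore lies in $\mathcal T$ and has $v_t\le\bar v$. By \eqref{eq:decomp} and Lemma~\ref{lem:ell}, $|\hat\eta_t-\eta^\pi|\le R_t$.
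\end{proof}

\subsection{Optimization and Feedback in Reproducing Kernel Hilbert Space}

The function $g=GS_t$ is the direction in which the current bias is largest, so it is natural to add a multiple of $g(x_i)$ to the next weight. This is an adjoint form of TD learning, and it can diverge off-policy. We therefore first learn a preconditioner.

\paragraph{Preconditioner}
Let $\theta=(m,k)\in\HH\oplus(\HH\otimes\HH)$, where $k$ is viewed as a function of two arguments. On $\D_1$ define
\[
\hat B_\theta g(x)=m(x)g(x)+\frac1N\sum_{j\le N}k(x,x_j)g(x_j),\qquad
\hat q_\theta(g,h)=\frac1N\sum_{i\le N}\hat B_\theta g(x_i)\ip h{f_i}.
\]
With $\nu=N^{-1/4}$, let $\hat\theta=(\hat m,\hat k)$ solve
\begin{equation}\label{eq:sdp}
\min_\theta\Big\{\|\theta\|^2\quad\text{s.t.}\quad\hat q_\theta(g,g)\ge\frac1N\sum_{i\le N}g(x_i)^2-\nu\|g\|^2\ \text{ for all }g\in\HH\Big\}.
\end{equation}
One may restrict $m$ to the span of the $\phi(x_i)$, $k$ to the span of the $\phi(x_i)\otimes\phi(x_j)$, and $g$ to the span of the $\phi(x_i)$ and $f_i$. So \eqref{eq:sdp} is a finite semidefinite program with one constraint of order at most $2N$.

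\paragraph{Initial Weights}
By the constraint in \eqref{eq:sdp} and the Lax--Milgram theorem, a unique $g_0\in\HH$ satisfies
\begin{equation}\label{eq:g0}
\hat q_{\hat\theta}(g_0,h)+2\nu\ip{g_0}h=\ip{f_0}h\qquad\text{for all }h\in\HH .
\end{equation}
Put $u=\hat B_{\hat\theta}g_0$ and $\alpha=1/\{32T(1+\|\hat\theta\|^2)\}$.

\paragraph{Feedback}
A \emph{run} starts from $S_0=0$ and proceeds in rounds. Each round consists of two consecutive blocks $I,I'$ of $T$ transitions. If $S$ is the imbalance at the start of the round, set $g=GS$ and
\begin{equation}\label{eq:fb}
w_i=\begin{cases}u(x_i)+\alpha\,\hat m(x_i)g(x_i),&i\in I,\\[2pt]
u(x_i)+\dfrac\alpha T\sum_{j\in I}\hat k(x_i,x_j)g(x_j),&i\in I'.\end{cases}
\end{equation}
These weights are predictable. The integral part of the preconditioner is evaluated on the fresh block $I$, which makes it unbiased when the blocks are i.i.d.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{
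\textbf{Algorithm 1}\quad Confidence Bounds With Kernel Bellman Feedback

1. On $\D_1$, compute $\hat Q,G$ by \eqref{eq:ell}, $\hat\theta$ by \eqref{eq:sdp}, and $u$ by \eqref{eq:g0}.

2. Perform a run \eqref{eq:fb} on $\D_2$, and set $\hat\sigma^2=N^{-1}\sum_{i\le N}w_i^2\hat\eps_i^2$.

3. Perform a new run on $\D_3$, and output \eqref{eq:ci}.

If \eqref{eq:sdp} is infeasible or $\hat\sigma=0$, output $[-\rho,\rho]$.}}

\subsection{Efficiency of the Confidence Bounds}

The next two assumptions concern length only. Coverage does not depend on them.

\begin{assumption}\label{as:iid}
Consecutive blocks of $T$ transitions (episodes) are i.i.d. Let $\mu$ be the average of the laws of $x_1,\dots,x_T$. The space $\HH$ contains the constants and is dense in $L^2(\mu)$.
\end{assumption}

The case $T=1$ is that of i.i.d.\ transitions. The condition on $\HH$ can always be arranged on Euclidean domains. If $Q^\pi$ has norm at most $\rho_0$ for some kernel $K_0$ bounded by one, take $K=(K_0+K_1+1)/3$ with $K_1$ Gaussian, and $\rho=\sqrt3\rho_0$.

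Write $\ip\cdot\cdot_\mu$ and $\|\cdot\|_\mu$ for $L^2(\mu)$, and $\E_\mu$ for expectation over a transition with $x\sim\mu$, whose feature and residual are denoted by $f$ and $\eps$. Let $Pg(x)=\E[g(s',a')\mid x]$ with $a'\sim\pi(\cdot\mid s')$, and let $A=I-\gamma P$. Thus $\E[\ip gf\mid x]=Ag(x)$. Let $d^\pi=\sum_{t\ge0}\gamma^t(\mu_0\times\pi)P^t$ and $w^*=\mathrm dd^\pi/\mathrm d\mu$.

\begin{assumption}[G{\aa}rding inequality]\label{as:gar}
The law $\mu_0\times\pi$ has a density in $L^2(\mu)$, and $P$ is bounded on $L^2(\mu)$. There are a uniform limit $m_0$ of functions in $\HH$ with $\inf m_0>0$, a compact operator $C$ on $L^2(\mu)$, and $c_0>0$ such that
\[
\ip{m_0g}{Ag}_\mu+\ip{Cg}g_\mu\ge c_0\|g\|_\mu^2\qquad\text{for all }g\in L^2(\mu).
\]
\end{assumption}

The algorithm is not told $m_0$, $C$ or $c_0$. Define the essential norm
\[
\kappa=\inf\{\|\gamma P-C\|_{L^2(\mu)\to L^2(\mu)}:C\text{ compact}\}.
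\]

\begin{proposition}\label{prop:ex}
Under Assumption~\ref{as:iid}, each of the following implies Assumption~\ref{as:gar}.

(i) $\mu_0\times\pi$ has a density in $L^2(\mu)$, $P$ is bounded on $L^2(\mu)$, and $\kappa<1$.

(ii) $w^*$ exists, is bounded away from zero, and is a uniform limit of functions in $\HH$.
\end{proposition}
\begin{proof}
For (i), take $m_0=1$ and a compact $C$ with $\|\gamma P-C\|<1$. For (ii), note that $\mu_0\times\pi\le d^\pi$ and $\gamma d^\pi P\le d^\pi$. By Jensen's inequality, $P$ has norm at most $\gamma^{-1/2}$ on $L^2(d^\pi)$, whose norm is equivalent to that of $L^2(\mu)$. Hence $\ip{w^*g}{Ag}_\mu\ge(1-\sqrt\gamma)\int g^2\,\mathrm dd^\pi$. Take $m_0=w^*$ and $C=0$.
\end{proof}

If $P$ has a density in $L^2(\mu\otimes\mu)$, it is Hilbert--Schmidt and $\kappa=0$, however rough the density and however large the distribution shift. Deterministic dynamics have $\kappa<1$ when $\mu P\le c\mu$ for some $c<\gamma^{-2}$. For a universal kernel on a compact domain, (ii) asks only that $w^*$ be continuous and positive.

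Assumption~\ref{as:gar} implies that $w^*$ exists and lies in $L^2(\mu)$ (Lemma~\ref{lem:fred}). Put $\sigma^2=\E_\mu[w^*(x)^2\eps^2]$.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{as:basic} hold.

(a) For every $n$, Algorithm 1 satisfies $\PP(\hat\eta^-\le\eta^\pi\le\hat\eta^+)\ge1-\delta$.

(b) Suppose also that Assumptions~\ref{as:iid} and~\ref{as:gar} hold, $\sigma>0$, $N\to\infty$ and $N/n\to0$. Then, with the sum taken over the whole sample,
\[
\hat\eta^\pm=\eta^\pi+\frac1n\sum_{i=1}^nw^*(x_i)\eps_i\pm\frac{z_{\delta/2}\,\sigma}{\sqrt n}+o_P(n^{-1/2}).
\]
In particular, $\sqrt n(\hat\eta^+-\hat\eta^-)\to2z_{\delta/2}\sigma$ in probability, the coverage tends to $1-\delta$, and $\sqrt n(\hat\eta_{\bar n}-\eta^\pi)$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{theorem}

Part (a) is Proposition~\ref{prop:valid}, since the two fallback events are decided before $\D_3$ is seen. Part (b) is proved in Appendix~\ref{app:main}. Its key step is a drift inequality in which the error $\|u-w^*\|_\mu^2$ is paid once per round. This error therefore contributes $O(n\|u-w^*\|_\mu^2)$ to $\E\|S_{\bar n}\|_G^2$, whereas without feedback the corresponding bound is $O(n^2\|u-w^*\|_\mu^2)$. Consistency of $u$ is thus enough.

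\textbf{Remark} The randomization can be removed at an arbitrarily small cost. Replace $U$ by a constant $u_0\in(0,1)$, and choose $z$ with $2\Phi(-z)=u_0(\delta-\delta_0)$. Markov's inequality in Appendix~\ref{app:mart} gives (a), and the expansion in (b) holds with $z_{u_0\delta/2}$.

\textbf{Remark} The proof of (b) allows the level to vary with $n$ and converge to $\delta$. One may therefore spend an arbitrarily slowly vanishing part of $\delta$ on the interval of \citet{feng2021} and intersect the two. This keeps the efficient length, and retains their bound when Assumption~\ref{as:gar} fails.

\subsection{Post-hoc Confidence Bounds for Existing Estimators}

\citet{feng2020} also consider a bounded estimate $Q_0$ for which $Q^\pi-Q_0\in\F$. Suppose $Q_0$ is fixed before the data are seen. Replace $r_i$ by the TD error of $Q_0$ at $\tau_i$, run Algorithm 1 with the same $\eps_{\max}$, and add $\eta(Q_0)$ to the output. The residuals $\eps_i$ are unchanged, so the proofs apply with $Q^\pi-Q_0$ in place of $Q^\pi$. The interval is again valid and efficient, and $\eta(Q_0)+\hat\eta_{\bar n}$ is an efficient correction of $\eta(Q_0)$.

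\section{Lower Bounds}

The results of this section are proved in Appendix~\ref{app:lower}. The first shows that the gain over earlier kernel intervals is a gain in order.

\begin{proposition}\label{prop:old}
Let Assumptions~\ref{as:basic}--\ref{as:gar} hold with $\|Q^\pi\|<\rho$, and suppose that $w^*$ has no version in $\HH$. Compute $\hat L_K$ on all $n$ transitions, and let $\ell_n$ be the length of $\{\eta(Q):Q\in\F,\ \hat L_K(Q)\le\lambda_n\}$, where $\lambda_n\ge2\eps_{\max}^2\log(2/\delta)/n$. Then $\liminf_n\PP(\sqrt n\,\ell_n>\ell)\ge1-\delta$ for every $\ell$.
\end{proposition}

For large $n$, the thresholds of \citet{feng2020,feng2021}, computed with the bound $\eps_{\max}$, satisfy this condition. The next two results concern all valid procedures, including randomized ones.

\begin{theorem}[The constant is optimal]\label{thm:const}
Let Assumptions~\ref{as:basic}--\ref{as:gar} hold with $\|Q^\pi\|<\rho$ and $\inf_x\E[\eps^2\mid x]>0$. If the length $\ell_n$ of a valid procedure satisfies $\PP(\sqrt n\,\ell_n\le\ell)\to1$ on this instance, then $\ell\ge2z_{\delta/2}\sigma$.
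\end{theorem}

\begin{theorem}[The threshold is optimal]\label{thm:threshold}
Fix $\gamma\in(0,1)$, $\kappa\ge1$, $\rho>0$, $r_{\max}=1$ and $\delta<1/2$. There are a countable state space, a kernel, laws $\mu$ and $\mu_0$, sequences $n_j\to\infty$ and $a_j\to\infty$, and a family of MDPs with the following properties.

(a) With i.i.d.\ transitions from $\mu$, every member satisfies Assumptions~\ref{as:basic} and~\ref{as:iid}, has $Q^\pi=0$ and a bounded $w^*$, and has a bounded $P$ with essential norm parameter exactly $\kappa$.

(b) For every valid procedure, some member has $\limsup_j\PP(\sqrt{n_j}\,\ell_{n_j}\ge a_j)\ge1-2\delta$.

If $\kappa>1$, then $a_j$ grows polynomially in $n_j$.
\end{theorem}

Thus a bound on $\kappa$ gives the efficient length when it is below one, and does not give even the rate $n^{-1/2}$ otherwise.

\section{Conclusion}

Under a G{\aa}rding inequality, finite-sample validity of kernel OPE intervals has no first-order cost, and no smoothness of the density ratio is needed. The length guarantee is asymptotic, holds at each fixed instance, and is proved for independent episodes. The lower-order terms in \eqref{eq:ci} can decay slowly, and we make no claim about performance in small samples. Efficiency on a single long trajectory is left open.

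\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

We use the following inequality of \citet{pinelis1994}. If $Y_1,\dots,Y_n$ are martingale differences in a separable Hilbert space with $\|Y_i\|\le b$, then
\begin{equation}\label{eq:pinelis}
\PP\Big(\Big\|\sum_iY_i\Big\|\ge y\Big)\le2\exp\{-y^2/(2nb^2)\}.
\end{equation}

\section{Proof of the Concentration Bound}\label{app:mart}

Let $Z$ be standard normal, $p(y,v)=\PP(|y+\sqrt vZ|>z)$, and $p_k=\partial_y^kp$. Then $\partial_vp=p_2/2$ and $p(y,v)\ge p(0,v)=2\Phi(-z/\sqrt v)$. For $k\ge1$, $v^{k/2}p_k$ is the covariance of an indicator with the $k$th Hermite polynomial of $Z$. Hence $|p_k|\le v^{-k/2}\sqrt{k!}/2$.

Let $x^2\le v/2$ and $F(s)=p(y+s,v-s^2)$. Then $F'=p_1-sp_2$ and $F''=-2sp_3+s^2p_4$. For $|s|\le|x|$ we have $v-s^2\ge v/2\ge s^2$, so $|F''(s)|\le2\sqrt6\,|s|(2/v)^{3/2}$. Taylor's formula gives
\[
F(x)\le p(y,v)+xp_1(y,v)+3|x|^3v^{-3/2}.
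\]
Since $F(x)\ge2\Phi(-z\sqrt{2/v})$, it follows that
\begin{equation}\label{eq:step}
\big(1-c(v)|x|^3\big)\,p(y+x,v-x^2)\le p(y,v)+xp_1(y,v).
\end{equation}

Let $t^*$ be the first $t<\bar n$ with $c(v_t)\sqrt{b_{t+1}}>1$, or $\bar n$ if there is none. This is a stopping time. For $i\le t^*$, the bound $c(v)\ge3v^{-3/2}$ gives $b_i\le v_{i-1}^3/9$. So, inductively, $X_i^2\le v_{i-1}/2$ and $v_i>0$. Also $c(v_{i-1})|X_i|^3\le\sqrt{b_i}X_i^2\le\min\{1,\sqrt\beta X_i^2\}$. By \eqref{eq:step},
\[
W_t=p(M_t,v_t)\prod_{i\le t}\big(1-c(v_{i-1})|X_i|^3\big),
\]
stopped at $t^*$, is a nonnegative supermartingale. Therefore $\PP(U\le W_{t^*})\le\E W_{t^*}\le2\Phi(-z)$.

The product at $t^*$ is at least $1-\sqrt\beta\sum_{i\le t^*}X_i^2\ge1-\sqrt\beta$. On the event $U>W_{t^*}$ we thus have
\[
\Phi\big((|M_{t^*}|-z)/\sqrt{v_{t^*}}\big)\le p(M_{t^*},v_{t^*})<U+\sqrt\beta ,
\]
which gives $|M_{t^*}|\le z+\xi\sqrt{v_{t^*}}$. If $t^*<\bar n$, then $c(v_{t^*})\sqrt\beta>1$, so $v_{t^*}\le\omega(\beta)$. This proves Lemma~\ref{lem:mart}. \qed

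\section{Proof of the Main Theorem}\label{app:main}

Assumptions~\ref{as:basic}--\ref{as:gar} are in force, and $\|A\|$ denotes the norm on $L^2(\mu)$. Define
\[
B_\theta g(x)=m(x)g(x)+\int k(x,y)g(y)\,\mu(\mathrm dy),\qquad q_\theta(g,h)=\ip{B_\theta g}{Ah}_\mu .
\]
We have $\|m\|_\infty^2+\|k\|_\infty^2\le\|\theta\|^2$, so $B_\theta$ has norm at most $\sqrt2\|\theta\|$ on $L^2(\mu)$.

\subsection{Existence of a Preconditioner}

\begin{lemma}\label{lem:fred}
The operator $A$ is invertible on $L^2(\mu)$, $w^*\in L^2(\mu)$, and $f_0=\E_\mu[w^*(x)f]$. The set $\Theta=\{\theta:q_\theta(g,g)\ge\|g\|_\mu^2\text{ for all }g\in\HH\}$ has a unique element $\theta_*$ of least norm, and $B_{\theta_*}\HH$ is dense in $L^2(\mu)$.
\end{lemma}
\begin{proof}
By Lax--Milgram, $m_0A+C$ is invertible. Multiplication by $m_0$ is invertible, so $A$ is Fredholm of index zero. If $A^*w=0$, the finite signed measure $\zeta=w\mu$ satisfies $\zeta=\gamma\zeta P$, and comparing total variations gives $\zeta=0$. Hence $A$ is invertible.

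Let $w$ solve $A^*w=\mathrm d(\mu_0\times\pi)/\mathrm d\mu$. Then $w\mu$ solves $\zeta=\mu_0\times\pi+\gamma\zeta P$, whose only finite solution is $d^\pi$. So $w=w^*$, and $\ip{f_0}h=\ip{w^*}{Ah}_\mu$ for $h\in\HH$. This is the identity for $f_0$.

The operator $B=m_0+(A^*)^{-1}C$ satisfies $\ip{Bg}{Ag}_\mu\ge c_0\|g\|_\mu^2$. Since $\HH$ is dense, the compact operator $(A^*)^{-1}C$ is a norm limit of integral operators whose kernels are finite sums of products of functions in $\HH$. Also $m_0$ is a uniform limit from $\HH$. Hence some $\theta$ has $q_\theta(g,g)\ge(c_0/2)\|g\|_\mu^2$ for all $g$, and $2\theta/c_0\in\Theta$. The set $\Theta$ is closed and convex, so $\theta_*$ exists and is unique.

By density, $A^*B_{\theta_*}$ is coercive on $L^2(\mu)$. Thus $B_{\theta_*}$ is invertible and maps $\HH$ onto a dense set.
\end{proof}

\subsection{Consistency of the First Stage}

\begin{lemma}\label{lem:pilot}
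Almost surely as $N\to\infty$, the following hold.

(a) Eventually $E_0$ holds and \eqref{eq:sdp} is feasible, and $\hat\theta\to\theta_*$. In particular, eventually $q_{\hat\theta}(g,g)\ge\frac12\|g\|_\mu^2$ for all $g\in\HH$.

(b) $\|u-w^*\|_\mu\to0$.

(c) $\|f_0\|_G\to0$, and $\|f\|_G\to0$ for almost every transition under $\E_\mu$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the largest deviation from the mean, in Hilbert norm, among the $\D_1$-averages of
\[
\eps\,\phi(x),\qquad\phi(x)\otimes\phi(x),\qquad\phi(x)\otimes f,\qquad\phi(x)\otimes\phi(x)\otimes f .
\]
Apply \eqref{eq:pinelis} to the episode averages. By Borel--Cantelli, $\Delta=O(\sqrt{\log N/N})$ almost surely, and we work on this event. Then $\Delta=o(\nu)$ and $\Delta^2=o(\lambda_K)$, so $E_0$ eventually holds.

Let $\hat\Sigma g=N^{-1}\sum_ig(x_i)\phi(x_i)$, and let $\Sigma$ and $D$ be the means of $\hat\Sigma$ and $\hat D$. The term of $\hat q_\theta(g,h)$ that involves $k$ is $\ip k{\hat Dh\otimes\hat\Sigma g}$, where $\|\hat\Sigma\|\le1$ and $\|D\|\le2$. The term that involves $m$ pairs $m\otimes g\otimes h$ with the fourth average above. Hence
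\begin{equation}\label{eq:unif}
|\hat q_\theta(g,h)-q_\theta(g,h)|\le4\Delta\|\theta\|\|g\|\|h\|,\qquad
\Big|\frac1N\sum_ig(x_i)^2-\|g\|_\mu^2\Big|\le\Delta\|g\|^2 .
\end{equation}

(a) By \eqref{eq:unif}, $\theta_*$ is feasible once $(4\|\theta_*\|+1)\Delta\le\nu$, and then $\|\hat\theta\|\le\|\theta_*\|$. For each fixed $g$, the constraint and \eqref{eq:unif} give $q_{\hat\theta}(g,g)\ge\|g\|_\mu^2-o(1)$. The map $\theta\mapsto q_\theta(g,g)$ is linear and bounded. So every weak limit point of $\hat\theta$ lies in $\Theta$ and has norm at most $\|\theta_*\|$, and therefore equals $\theta_*$. Weak convergence and $\|\hat\theta\|\le\|\theta_*\|$ give convergence in norm. Finally,
\[
q_{\hat\theta}(g,g)\ge\big(1-\sqrt2\|A\|\|\hat\theta-\theta_*\|\big)\|g\|_\mu^2 .
\]

(b) Fix $g_1\in\HH$, and put $e=\|w^*-B_{\theta_*}g_1\|_\mu$ and $h=g_0-g_1$. For large $N$, the constraint in \eqref{eq:sdp} together with \eqref{eq:g0} and \eqref{eq:unif} gives
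\begin{align*}
\|h\|_\mu^2+\tfrac\nu2\|h\|^2&\le\hat q_{\hat\theta}(h,h)+2\nu\|h\|^2
=\ip{w^*}{Ah}_\mu-\hat q_{\hat\theta}(g_1,h)-2\nu\ip{g_1}h\\
&\le\|A\|(e+o(1))\|h\|_\mu+3\nu\|g_1\|\|h\| .
\end{align*}
By Young's inequality, $\frac12\|h\|_\mu^2+\frac\nu4\|h\|^2\le\frac12\|A\|^2e^2+o(1)$. Thus $\limsup\|h\|_\mu\le\|A\|e$ and $\|g_0\|=O(\nu^{-1/2})$. The second bound gives
\[
\|u-B_{\hat\theta}g_0\|_\infty\le\|\hat k\|\,\Delta\,\|g_0\|\to0 .
\]
Hence $\limsup\|u-w^*\|_\mu\le(1+\sqrt2\|\theta_*\|\|A\|)e$. By Lemma~\ref{lem:fred}, $e$ can be made arbitrarily small.

(c) We have $\hat DG\hat D^*\preceq(\lambda_K/\rho^2)I$. So for $y\in\HH$,
\[
\|D^*y\|_G\le(\sqrt{\lambda_K}/\rho+\Delta)\|y\|\to0 .
\]
Since $G\preceq I$, it follows that $\|h\|_G\to0$ for every $h$ in the closed range $(\ker D)^\perp$ of $D^*$.

Let $g\in\ker D$. Then $\ip y{Ag}_\mu=\ip y{Dg}=0$ for all $y\in\HH$. By density and invertibility of $A$, we get $g=0$ $\mu$-a.e. Since $P$ is bounded on $L^2(\mu)$, also $P|g|=0$ $\mu$-a.e., so $\ip gf=0$ almost surely. As $\ker D$ is separable, $f\in(\ker D)^\perp$ almost surely. The same then holds for $f_0=\E_\mu[w^*f]$.
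\end{proof}

From now on we condition on $\D_1$, along a realization for which Lemma~\ref{lem:pilot} holds. Given $\D_1$, the later episodes are still i.i.d. Convergence in conditional probability implies unconditional convergence, by dominated convergence.

\subsection{Stability of the Feedback}

\begin{lemma}\label{lem:fb}
For a run of $J$ rounds on fresh data, with $J\to\infty$ as $N\to\infty$,
\[
\E\sum_{i\le2TJ}(w_i-w^*(x_i))^2=o(J),\qquad\max_i|w_i|=o_P(\sqrt J),\qquad\max_t\|S_t\|_G=o_P(\sqrt J).
\]
\end{lemma}
\begin{proof}
Consider one round, conditionally on the earlier ones. Let $S$ be the starting imbalance, $g=GS$, $e_i=w_i-u(x_i)$, and $Y=\sum_{i\in I\cup I'}(f_0-w_if_i)$. The episodes $I$ and $I'$ are independent, so \eqref{eq:fb} and Jensen's inequality give
\begin{equation}\label{eq:mom}
\E\sum_ie_i\ip g{f_i}=\alpha T\,q_{\hat\theta}(g,g),\qquad\E\sum_ie_i^2\le\alpha^2T\|\hat\theta\|^2\|g\|_\mu^2 .
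\end{equation}
Put $\zeta_N=\E_\mu\|f_0-u(x)f\|_G^2$. We have
\[
\|f_0-uf\|_G\le\|f_0\|_G+|w^*|\|f\|_G+2|u-w^*|,
\]
so $\zeta_N\to0$ by Lemma~\ref{lem:pilot} and dominated convergence.

For large $N$, Lemmas~\ref{lem:fred} and~\ref{lem:pilot}(a), \eqref{eq:mom} and Cauchy--Schwarz yield
\begin{align*}
2\E\ip gY&=4T\ip{w^*-u}{Ag}_\mu-2\alpha Tq_{\hat\theta}(g,g)
\le\frac{16T\|A\|^2}\alpha\|u-w^*\|_\mu^2-\frac{3\alpha T}4\|g\|_\mu^2,\\
\E\|Y\|_G^2&\le8T^2\zeta_N+16T\,\E\sum_ie_i^2\le8T^2\zeta_N+\frac{\alpha T}2\|g\|_\mu^2 .
\end{align*}
The last step uses the choice of $\alpha$. Since $\|S+Y\|_G^2=\|S\|_G^2+2\ip gY+\|Y\|_G^2$, we obtain the drift inequality
\begin{equation}\label{eq:drift}
\E\|S+Y\|_G^2\le\|S\|_G^2-\frac{\alpha T}4\|g\|_\mu^2+\chi_N,\qquad
\chi_N=\frac{16T\|A\|^2}\alpha\|u-w^*\|_\mu^2+8T^2\zeta_N .
\end{equation}
The step size $\alpha$ has a positive limit, so $\chi_N\to0$.

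Summing \eqref{eq:drift} over the rounds bounds the expected total of $\|g\|_\mu^2$ by $4J\chi_N/(\alpha T)$. By \eqref{eq:mom}, the expected total of $e_i^2$ is $o(J)$, and Lemma~\ref{lem:pilot}(b) gives the first claim. Since $w^*\in L^2(\mu)$, a union bound gives $\max_i|w^*(x_i)|=o_P(\sqrt J)$, and the second claim follows from the first.

By \eqref{eq:drift}, $\|S_{2Tj}\|_G^2+(J-j)\chi_N$ is a nonnegative supermartingale started at $J\chi_N$. Its maximum is therefore $o_P(J)$. Within a round, $S_t$ moves by at most $2T(1+2\max_i|w_i|)$. This proves the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Consider either of the two runs, and let $n'\in\{N,\bar n\}$ be its length. Let $y_i$ stand for $|\hat\eps_i|$ or for $(|\hat\eps_i|\pm d_i)_+$. On $E_0$ we have $|y_i-|\eps_i||\le2d_i\le6\rho$. Hence
\[
\sum_{i\le n'}\big(|w_i|y_i-|w^*(x_i)\eps_i|\big)^2\le2(\eps_{\max}+6\rho)^2\sum_i(w_i-w^*(x_i))^2+8\sum_iw^*(x_i)^2d_i^2 .
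\]
The right side is $o_P(n')$, by Lemma~\ref{lem:fb}, Lemma~\ref{lem:pilot}(c) and dominated convergence. The strong law for i.i.d.\ episodes gives
\[
\max_{t\le n'}\Big|\sum_{i\le t}w^*(x_i)^2\eps_i^2-t\sigma^2\Big|=o_P(n').
\]
By the triangle inequality in $\ell^2$, the same holds with $w_i^2y_i^2$ as summand. Thus $\hat\sigma\to\sigma$ and $\max_t|\Gamma_t^\pm-t/\bar n|\to0$ in probability.

Lemma~\ref{lem:fb} gives $\beta\to0$ in probability, and $z\to z_{\delta/2}$. Consequently $\omega(\beta)\to0$, $\bar v\to0$ and $\min\mathcal T/\bar n\to1$ in probability, and $\xi=O_P(1)$. The fallback is used with probability tending to zero. By Lemma~\ref{lem:fb} again,
\[
R_t=z_{\delta/2}\,\sigma/\sqrt n+o_P(n^{-1/2})\qquad\text{uniformly in }t\in\mathcal T .
\]

It remains to locate the centers. Doob's inequality and Lemma~\ref{lem:fb} give
\[
\max_t\Big|\sum_{i\le t}(w_i-w^*(x_i))\eps_i\Big|=o_P(\sqrt n).
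\]
By \eqref{eq:decomp} and Lemmas~\ref{lem:ell} and~\ref{lem:fb}, uniformly in $t$,
\[
t(\hat\eta_t-\eta^\pi)=\sum_{i\le t}w^*(x_i)\eps_i+o_P(\sqrt n).
\]
For fixed $a>0$, Doob's inequality also gives
\[
\E\max_{t\ge(1-a)\bar n}\Big(\sum_{t<i\le\bar n}w^*(x_i)\eps_i\Big)^2=O(an+T).
\]
Since $\min\mathcal T/\bar n\to1$, for $t\in\mathcal T$ we may extend the sum to all of $\D_3$ with error $o_P(\sqrt n)$. The transitions outside $\D_3$ contribute $O_P(\sqrt N)=o_P(\sqrt n)$. This proves the expansion.

The episode sums of $w^*(x_i)\eps_i$ are i.i.d.\ and centered. By martingale orthogonality their variance is $T\sigma^2$. The central limit theorem gives the remaining statements. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:old}}

Suppose that $\eta(g)$ were bounded on $\{g:\|Dg\|<1\}$. By the Riesz theorem, $f_0=D^*y$ for some $y\in\HH$. Then $\ip{y-w^*}{Ag}_\mu=0$ for all $g\in\HH$, so $w^*=y$ $\mu$-a.e., contrary to assumption. Hence for every $R$ there is $g$ with $\|Dg\|<1$ and $\eta(g)\ge R$. By the strong law, eventually $\|\hat Dg\|\le1$, where $\hat D$ now uses all $n$ transitions.

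Put $a=\eps_{\max}\sqrt{2\log(2/\delta)}$ and fix $s\in(0,1)$. By \eqref{eq:pinelis}, the event $\hat L_K(Q^\pi)^{1/2}\le(1-s)a/\sqrt n$ has probability at least $1-2(\delta/2)^{(1-s)^2}$. On this event, for large $n$, both $Q^\pi$ and $Q^\pi+sag/\sqrt n$ are feasible. Then $\sqrt n\,\ell_n\ge saR$. Choose $R>\ell/(sa)$, and let $s\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:const}}

We use the classical local asymptotic argument, with a submodel that stays inside $\F$. Let $V(x)=\E[\eps^2\mid x]$, and fix $g\in\HH$ with $\eta(g)>0$. For small $s$ define
\[
t_s(x)=\frac{s\,Ag(x)}{V(x)-s\,\E[\eps\ip gf\mid x]},\qquad\mathrm d\mathcal P_s(\cdot\mid x)=(1+t_s(x)\eps)\,\mathrm d\mathcal P(\cdot\mid x).
\]
All the functions involved are bounded and $\inf V>0$, so $\mathcal P_s$ is a transition kernel. It has the same reward bound. By construction,
\[
\E\big[(1+t_s\eps)(\eps-s\ip gf)\mid x\big]=0 .
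\]
So the Q-function of $\mathcal P_s$ is $Q^\pi+sg$, which lies in $\F$ for small $s$, and its value is $\eta^\pi+s\eta(g)$.

Keep the sampling rule unchanged, and take $s=y/\sqrt n$. The likelihood ratio $\Lambda_y=\prod_i(1+t_s(x_i)\eps_i)$ satisfies $\E\Lambda_y^2\le(1+O(1/n))^n=O(1)$. Since $t_s=sAg/V+O(s^2)$ uniformly and the $\eps_i$ are martingale differences,
\[
\log\Lambda_y=yZ_n-y^2\mathcal I/2+o_P(1),\qquad
Z_n=\frac1{\sqrt n}\sum_i\frac{Ag(x_i)}{V(x_i)}\eps_i,\qquad\mathcal I=\int\frac{(Ag)^2}V\,\mathrm d\mu ,
\]
and $Z_n$ converges in law to $\mathcal N(0,\mathcal I)$. The second-moment bound shows that the event $\sqrt n\,\ell_n\le\ell$ has probability tending to one under each such alternative.

Fix $\ell'>\ell$, and let $y_j=j\ell'/\eta(g)$ for $j=1,\dots,J$. Let $E_j$ be the event that $\sqrt n\,\ell_n\le\ell$ and the interval contains $\eta^\pi+j\ell'/\sqrt n$. These events are disjoint. Put $a=\ell'\sqrt{\mathcal I}/\eta(g)$. Validity and uniform integrability give
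\[
J(1-\delta)\le\liminf_n\sum_j\E[\Lambda_{y_j}1_{E_j}]\le\lim_n\E\max_j\Lambda_{y_j}
=\int\max_j\Phi'(y-ja)\,\mathrm dy=1+(J-1)(2\Phi(a/2)-1).
\]
Letting $J\to\infty$ and then $\ell'\downarrow\ell$ yields $\ell\ge2z_{\delta/2}\,\eta(g)/\sqrt{\mathcal I}$.

Since $A\HH$ is dense in $L^2(\mu)$, we can let $Ag\to w^*V$. Then both $\eta(g)=\ip{w^*}{Ag}_\mu$ and $\mathcal I$ tend to $\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{The Family}
Put $q=\gamma^2/\kappa^2<1$ and $n_j=2^{8^j}$. There is a single action. The states are an absorbing state $o$ and disjoint cells $X_{j,l}$, for $j\ge1$ and $l\ge0$. The cell $X_{j,1}$ has $n_j^3$ states, and every other cell has one. Let $\mu$ be uniform within cells, with
\[
\mu(o)=\tfrac12,\qquad\mu(X_{j,0})=c_12^{-j-1},\qquad\mu(X_{j,l})=c_12^{-j}q^l\quad(l\ge1),
\]
where $c_1\le1$ normalizes $\mu$. Let $\mu_0(X_{j,0})=2^{-j}$. Counting $\{o\}$ as a cell, take
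\[
K(x,x')=\tfrac13\big(1+1\{x,x'\text{ lie in the same cell}\}+1\{x=x'\}\big).
\]
Then $\HH$ contains the constants and all finitely supported functions, so it is dense in $L^2(\mu)$. A function that is constant on cells has squared norm at most three times the sum of its squared cell values.

A member of the family is specified by a half $Y_j\subset X_{j,1}$ for each $j$. Its transitions are as follows.
\begin{itemize}
\item From $X_{j,0}$, the chain moves to a uniform element of $Y_j$.
\item From $Y_j$ it moves to $o$, and from $X_{j,1}\setminus Y_j$ it moves to $X_{j,2}$.
\item From $X_{j,l}$ with $l\ge2$, it moves to $X_{j,l+1}$.
\end{itemize}
Rewards are independent fair signs, so $Q^\pi=0$. The ratio $w^*$ equals $2/c_1$ on $X_{j,0}$ and $2\gamma/(c_1q)$ on $Y_j$. It is at most $2/(1-\gamma)$ at $o$, and zero elsewhere.

The moves into $o$ form a bounded rank-one part of $P$. Call the remainder $P'$. By Jensen's inequality,
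\[
\int_{X_{j,l}}(P'g)^2\,\mathrm d\mu\le q^{-1}\int_{X_{j,l+1}}g^2\,\mathrm d\mu\qquad\text{for all }j,l .
\]
So $\|P'\|\le q^{-1/2}$. The normalized indicators of $X_{1,l}$, $l\ge3$, tend weakly to zero, and their images under $P$ have norm $q^{-1/2}$. The essential norm of $\gamma P$ is therefore $\gamma q^{-1/2}=\kappa$. This proves (a).

\paragraph{Two Comparison Models}
Fix a large $j$ and the sets $Y_{j'}$ for $j'\ne j$, and write $n=n_j$. Let $\mathcal M_0$ differ from the family only in block $j$. There, $X_{j,0}$ moves to a uniform element of $X_{j,1}$, and every state of $X_{j,1}$ moves to $o$ or to $X_{j,2}$ with probability $1/2$ each. Its Q-function is zero.

Put $L=\lfloor\log n/\log(1/q)\rfloor$ and $\Lambda=\sum_{l=2}^L\kappa^{2l}$. Obtain $\mathcal M_1$ from $\mathcal M_0$ by giving the sign reward at $X_{j,l}$, for $2\le l\le L$, the mean
\[
h_l=\frac{c_2\,\kappa^lq^{-l/2}}{\sqrt{n\Lambda}}\le c_2\,q^{(L-l)/2}.
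\]
The Q-function of $\mathcal M_1$ is nonnegative and constant on cells, and its cell values sum to at most $c_2/\{(1-\gamma)(1-\sqrt q)\}$. It therefore lies in $\F$ for a small $c_2\in(0,1)$ that does not depend on $j$. Since $\gamma=\kappa\sqrt q$, the value of $\mathcal M_1$ is
\[
2^{-j-1}\sum_{l=2}^L\gamma^lh_l=\frac{a_j}{\sqrt n},\qquad a_j:=c_22^{-j-1}\sqrt\Lambda .
\]
As $\Lambda\ge L-1$ and $L$ is of order $8^j$, we have $a_j\to\infty$. If $\kappa>1$, then $\Lambda\ge\kappa^{2L}$ gives polynomial growth in $n_j$.

The $\chi^2$ divergence of one transition of $\mathcal M_1$ from one of $\mathcal M_0$ is $\sum_l\mu(X_{j,l})h_l^2\le2^{-j}/n$. The total variation between the two $n$-samples thus tends to zero. A valid procedure must cover in both models. So under $\mathcal M_0$ its interval contains both $0$ and $a_j/\sqrt n$ with probability at least $1-2\delta-o(1)$, uniformly in the other sets $Y_{j'}$.

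\paragraph{Hiding the Planted Half}
Draw $Y_j$ uniformly at random, and compare the resulting law of the sample with its law under $\mathcal M_0$. Each transition involves at most one state of $X_{j,1}$. After the identities of these states are erased, the two laws coincide.

Given the erased sample, under either law the identities are invariant in distribution under permutations of $X_{j,1}$. Conditionally on being distinct, they are therefore uniform over all distinct tuples. Under either law, a repetition has probability at most $\binom n2\cdot2/n^3\le1/n$. The two laws are thus within total variation $1/n$.

Now draw all the $Y_j$ independently and uniformly. We have shown that the average of $\PP(\sqrt{n_j}\,\ell_{n_j}\ge a_j)$ over the family is at least $1-2\delta-o(1)$. By the reverse Fatou lemma, the average of the $\limsup$ over $j$ is at least $1-2\delta$. Some member therefore satisfies (b). \qed

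\end{document}
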